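# Sharp Variance Inflation for Position Filters with Uncertain Gauss-Markov Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Kalman filter used for safety-critical navigation must not understate its error variance. When a measurement error is a Gauss-Markov process (GMP) with time constant in $[\tau_{\min},\tau_{\max}]$, the tightest stationary first-order model that protects every linear estimator multiplies the variance by $\sqrt r$, where $r=\tau_{\max}/\tau_{\min}$. We ask how much of this inflation a filtered position needs. For one coordinate measured in GMP plus white noise, we prove that twice the variance, with time constant $\tau_{\max}/2$, suffices for every $\tau\le\tau_{\max}$. This holds in steady state, in continuous and discrete time, for all motion models whose velocity spectrum is rational and nonincreasing. It also holds at every epoch for uniformly sampled polynomial trajectories of any degree with a diffuse prior. For the continuous-time steady-state filter we prove matching limits. As $r\to\infty$, no stationary rational model of any order can improve on the factor two. For the constant-velocity filter with no lower limit on $\tau$, the sharp first-order factor is $(\sqrt{10}-1)/2\approx1.081$. A stationary first-order model that bounds velocity or prediction errors needs the full $\sqrt r$.

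## I. Introduction

Integrity monitoring turns the covariance reported by a Kalman filter (KF) into a protection level. The reported variance must therefore be at least the true one, even when the time correlation of the sensor errors is poorly known. Any excess costs availability.

For a given estimator, a worst-case variance can be computed from bounds on the autocorrelation function [5], but the work grows with time. A cheaper approach is to run the KF with a pessimistic error model. Such models were found for GMPs with an uncertain time constant in [2], [3]. It was shown in [3] that simply choosing the largest time constant is unsafe. A model is safe for all linear estimators if its power spectral density (PSD) lies above the true PSD [4]. Recent work applies this principle to experimental data [6] and to nonstationary errors [7].

The closest work is that of García Crespillo, Joerger and Langel [1]. They proved that a GMP with time constant $\hat\tau$ and variance inflation $k$ dominates all the candidate PSDs exactly when

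$$k\hat\tau\ge\tau_{\max}\qquad\text{and}\qquad k/\hat\tau\ge 1/\tau_{\min}.\tag{1}$$

The least inflation is thus $\sqrt r$. They also lowered the initial variance of the model, which leaves its steady state unchanged. If no positive $\tau_{\min}$ can be certified, (1) has no solution.

We show that, for the position filters defined below, the second condition in (1) can be replaced by $k\ge2$, and that the constant 2 is sharp. The resulting model has one state and depends on neither $\tau_{\min}$ nor the filter tuning. Its PSD does not dominate the true one. It is safe because of the shape of the KF's own frequency response.

The starting point is Kalman's return-difference inequality [8], which implies that the gain of a steady-state position filter in white noise never exceeds 2. This limits the true error, but does not compare it with the reported one. That comparison is our contribution. We also use classical facts on Wiener filters [9] and discrete orthogonal polynomials [10].

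Section II derives the model in continuous time. Section III treats discrete time, and Section IV the transient. Section V shows where further improvement is impossible. Section VI solves the constant-velocity example, and Section VII concludes.

## II. Stationary Continuous-Time Model

### A. Problem Formulation

A position $p$ is measured as $z=p+a+v$, with independent terms. The noise $v$ is white with PSD $N>0$. The error $a$ is a stationary GMP with rate $\beta=1/\tau$. We normalize its variance to one, since a smaller true variance only reduces the error. Its PSD is

$$S_\beta(\omega)=\frac{2\beta}{\omega^2+\beta^2},\qquad \beta_{\min}=\frac1{\tau_{\max}}\le\beta\le\beta_{\max}=\frac1{\tau_{\min}}.$$

The KF assumes the PSD $\hat S=kS_b$, where $b=1/\hat\tau$.

We call the position PSD $S$ *admissible* if it is rational and nonzero, and the velocity PSD $\omega^2S(\omega)$ is nonincreasing for $\omega>0$. Admissible models include every chain of integrators driven by independent white noises or GMPs. The constant-velocity, constant-acceleration and Singer models are examples.

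The steady-state KF is the causal filter $W$ that minimizes

$$\hat P=\frac1{2\pi}\int_{\mathbb R}\Big(|1-W|^2S+|W|^2(N+\hat S)\Big)d\omega,\tag{2}$$

and it reports this minimum. The true variance $P_\beta$ is (2) with the same $W$ and with $S_\beta$ in place of $\hat S$. Let $C$ be a standard Cauchy variable. Since $S_\beta/2\pi$ is the density of $\beta C$,

$$\hat P-P_\beta=k\,u(b)-u(\beta),\qquad u(\beta)=\mathbb E\,|W(i\beta C)|^2.\tag{3}$$

A model is *position-bounding* if $P_\beta\le\hat P$ for every $\beta$ in the range, every admissible $S$ and every $N>0$.

Put $G=1-W$. Suppose that $G$ is real rational, bounded and zero-free on $\operatorname{Re}s>0$, and positive on $s>0$. Poisson's formula gives $\mathbb E\,G(i\beta C)=G(\beta)$ and $\mathbb E\ln|G(i\beta C)|=\ln G(\beta)$. Hence

$$u(\beta)=1+\mathbb E\,Y-2\exp\big(\tfrac12\mathbb E\ln Y\big),\qquad Y=|G(i\beta C)|^2,\tag{4}$$

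where the exponential equals $G(\beta)$.

### B. Model Derivation

We obtain necessary conditions from the motion models $S=N(\Omega/\omega)^{2d}$, where $\Omega>0$ and $d\ge1$. For $\hat S=0$ the optimal filter is $W_d(s/\Omega)$, where $G_d=1-W_d$ is the Butterworth high-pass filter:

$$|G_d(i\omega)|^2=\frac{\omega^{2d}}{1+\omega^{2d}}.$$

Write $W^0(s)=W_d(s/\Omega)$. Without its $\hat S$ term, (2) is a quadratic functional that exceeds its minimum by at least $\frac N{2\pi}\int|W-W^0|^2$. Comparing the costs of the KF and of $W^0$ therefore gives

$$\int|W-W^0|^2\,d\omega\le \frac1N\int|W^0|^2\hat S\,d\omega .$$

So $W\to W^0$ in $L^2$ as $N\to\infty$. Every position-bounding model with a bounded PSD must consequently satisfy

$$\frac1{2\pi}\int|W_d(i\omega/\Omega)|^2\hat S\,d\omega\ \ge\ u_d(\beta/\Omega),\qquad u_d(x)=\mathbb E|W_d(ixC)|^2.\tag{5}$$

For a first-order model, the left side is $k\,u_d(b/\Omega)$. Two limiting cases matter.

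*Case 1: a slow filter.* We have $u_1(x)=1/(1+x)$. Letting $\Omega\to0$ in (5), with $\beta=\beta_{\min}$, gives

$$\text{Constraint 1:}\qquad k\hat\tau\ge\tau_{\max}.$$

*Case 2: a high-order filter.* As $d\to\infty$, $\mathbb E|G_d(ixC)|^2$ tends to $\Pr(|xC|>1)$. Also $\ln G_d(x)\le d\,\mathbb E\min(0,\ln|xC|)\to-\infty$. By (4),

$$u_d(x)\to1+\tfrac2\pi\arctan x.\tag{6}$$

Insert this in (5), and use $\arctan x\le x$ on the left and $\arctan x\ge\pi/2-1/x$ on the right:

$$k+\frac{2kb}{\pi\Omega}\ge2-\frac{2\Omega}{\pi\beta_{\max}}.$$

If $k\le2$, Constraint 1 gives $kb\le4\beta_{\min}$. Choosing $\Omega=2\sqrt{\beta_{\min}\beta_{\max}}$ yields

$$k\ge2-\frac{8}{\pi\sqrt r}.\tag{7}$$

When $\tau$ has no positive lower limit, this becomes

$$\text{Constraint 2:}\qquad k\ge2.$$

The two constraints are also sufficient.

**Theorem 1.** *A stationary first-order model is position-bounding for all $\tau\in(0,\tau_{\max}]$ if and only if $k\hat\tau\ge\tau_{\max}$ and $k\ge2$. A stationary first-order model that is position-bounding on $[\tau_{\min},\tau_{\max}]$ satisfies Constraint 1 and (7).*

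At the corner of the two constraints lies the model

$$\boxed{\ k=2,\qquad\hat\tau=\tau_{\max}/2.\ }\tag{8}$$

### C. Proof for All Admissible Motion Models

**Lemma 1.** *For admissible $S$, the function $G$ satisfies the hypotheses of (4). Moreover, $|G(i\omega)|$ is nondecreasing for $\omega>0$ and is at most one.*

*Proof.* Let $\Phi$ be the minimum-phase spectral factor of $S+\hat S+N$, with $\Phi(\infty)=\sqrt N$. The filter $G$ is the optimal causal estimator of $a+v$. Wiener's formula [9] gives

$$G(s)=\frac1{\Phi(s)}\left[\frac{N+\frac k{b+s}+\frac k{b-s}}{\Phi(-s)}\right]_+=\frac{\sqrt N\,(s+c)}{(s+b)\Phi(s)},\qquad c=b+\frac k{\sqrt N\,\Phi(b)},\tag{9}$$

where $[\cdot]_+$ is the causal part. This proves the first claim.

For $S=0$ the spectral factor is $\Phi_0=\sqrt N(s+c_0)/(s+b)$, with $c_0^2=b^2+2kb/N$, and (9) gives $c=c_0$. In general $|\Phi|\ge|\Phi_0|$ on the imaginary axis, so $\Phi(b)\ge\Phi_0(b)$ by Poisson's formula. Thus $b<c\le c_0$, and

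$$\frac1{|G(i\omega)|^2}-1=\frac{(\omega^2+b^2)S(\omega)/N+c_0^2-c^2}{\omega^2+c^2}.\tag{10}$$

The numerator is nonnegative. It is nonincreasing because $(\omega^2+b^2)S=\omega^2S\cdot(1+b^2/\omega^2)$. ∎

**Lemma 2.** *If $G$ has the properties in Lemma 1, then $u(\beta)\le2u(b)$ for all $\beta\ge b>0$.*

*Proof.* Let $Y=|G(i\beta C)|^2$ and $g=G(\beta)\in(0,1]$. By monotonicity, $|G(ibC)|^2=YT^2$ for a random variable $T\in(0,1]$. Jensen's inequality gives

$$G(b)=g\exp(\mathbb E\ln T)\le g\,\mathbb E\,T.$$

Apply (4) at $b$ and at $\beta$, and use $\mathbb E\ln(Y/g^2)=0$. This gives $2u(b)-u(\beta)\ge\mathbb E f(Y,T)$, where

$$f(y,t)=1+2g-y+2yt^2-4gt-g^2\ln(y/g^2).$$

We show that $f\ge0$ on $(0,1]^2$.

If $y\le g$, the minimum over $t$ is at $t=1$. Since $\ln x\le x-1$,

$$f(y,1)=1-2g+y-g^2\ln(y/g^2)\ge(1-g)^2.$$

If $g\le y\le1$, the minimum is at $t=g/y$ and equals

$$1+2g-y-2g^2/y-g^2\ln(y/g^2).$$

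This is concave in $\ln y$. It is nonnegative at $y=g$ by the previous case. At $y=1$ it equals $2g(1-g+g\ln g)\ge0$. ∎

*Proof of Theorem 1.* Necessity was shown in Section II-B. For sufficiency we use (3). If $\beta\ge b$, the lemmas give $u(\beta)\le2u(b)\le k\,u(b)$. If $\beta_{\min}\le\beta<b$, then $S_\beta\le(b/\beta)S_b\le kS_b$ by Constraint 1, and again $u(\beta)\le k\,u(b)$. ∎

### D. Evaluation

Both (8) and the optimal stationary model of [1] have PSD $2\tau_{\max}/(1+\omega^2\hat\tau^2)$. For $r\ge4$, model (8) has the larger $\hat\tau$, so it never reports a larger variance.

The full ratio $\sqrt r/2$ between the two reported variances is approached when the GMP dominates the error. Take $S=\Omega^2/\omega^4$ and $N=\Omega^{-2}$, and let $\Omega\to\infty$. Using $W_2(s/\Omega)$ in (2) gives $\hat P\le k+o(1)$. By (10), $G(b)\to0$, so $\hat P\ge k(1-G(b))^2\to k$. Thus each model reports its own $k$ in the limit.

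Theorem 1 also permits $k=2$, $\hat\tau=\tau_{\max}$. That model reports at most twice the optimal variance for $\tau=\tau_{\max}$. No valid bound for any causal linear filter can be below that optimal variance.

## III. Stationary Discrete-Time Model

Let measurements be taken every $\Delta t$, with white-noise variance $N>0$. Put $\alpha=e^{-\Delta t/\tau}$ and $\hat\alpha=e^{-\Delta t/\hat\tau}$. A nonzero position PSD $S(\theta)$, rational in $\cos\theta$, is now admissible if $\sin^2(\theta/2)S(\theta)$ is nonincreasing on $(0,\pi]$.

Sampled integrator chains driven by independent white noises are admissible. Indeed, $\sum_l(\theta+2\pi l)^{-2j}$ is a positive multiple of the $(2j-2)$th derivative of $\csc^2(\theta/2)$. It is therefore $\csc^2(\theta/2)$ times a polynomial in $\cot(\theta/2)$ with nonnegative coefficients.

**Theorem 2.** *Under Constraints 1 and 2, the discrete-time steady-state KF bounds its position error variance after each measurement update, for every $\Delta t$, every admissible $S$ and every $\tau\le\tau_{\max}$.*

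*Proof.* Let $\zeta$ be the unit delay, and let $\Phi$ be the minimum-phase factor of $S+\hat S+N$ with $\Phi(0)>0$. Wiener's formula reads

$$G(\zeta)=\frac{A+B/(1-\hat\alpha\zeta)}{\Phi(\zeta)},\qquad A=\frac N{\Phi(0)},\quad B=\frac k{\Phi(\hat\alpha)}.$$

This function is bounded and zero-free in the open unit disc. Put $\xi=|1-\hat\alpha e^{i\theta}|^2=(1-\hat\alpha)^2+4\hat\alpha\sin^2(\theta/2)$ and $K=k(1-\hat\alpha^2)$. Then

$$\frac1{|G|^2}=\frac{\xi S+N\xi+K}{N_1\xi+K_1},\qquad N_1=A(A+B),\quad K_1=B\big(B+(1-\hat\alpha^2)A\big).\tag{11}$$

Let a subscript 0 denote the case $S=0$. There $G=1$, so $N_1=N$ and $K_1=K$.

The function $\xi S$ is nonincreasing in $\theta$, and hence so is $|\Phi/\Phi_0|^2=1+\xi S/(N\xi+K)$. The Poisson kernel at $\hat\alpha$ is also decreasing on $(0,\pi)$. Chebyshev's integral inequality gives

$$1\le\Phi(0)/\Phi_0(0)\le\Phi(\hat\alpha)/\Phi_0(\hat\alpha).$$

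Thus $A\le A_0$, $B\le B_0$ and $A/B\ge A_0/B_0$. The ratio $N_1/K_1$ increases with $A/B$. It follows that $N_1\le N$, $K_1\le K$ and $N_1/K_1\ge N/K$. So (11) is at least one and is nonincreasing in $\theta$.

Now substitute $s=(1-\zeta)/(1+\zeta)$. The normalized spectrum of the sampled GMP becomes the law of $\beta C$, with $\beta=\tanh(\Delta t/2\tau)$. The model corresponds to $b=\tanh(\Delta t/2\hat\tau)$. Lemma 2 covers $\tau\le\hat\tau$. For $\tau>\hat\tau$, concavity of $\tanh$ gives $b/\beta\le\tau/\hat\tau\le k$, so the model PSD dominates the true PSD. ∎

## IV. Transient Discrete-Time Bound

We next consider a filter that starts with no knowledge of the trajectory. The position is a polynomial of degree less than $d$, with a diffuse prior and no process noise. The GMP state is initialized with variance $k$.

Index the $n+1\ge d$ equally spaced samples by their age $t=0,\dots,n$. Let $\mathcal P_d$ be the polynomials of degree less than $d$ on this grid, and put

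$$R_\alpha=(\alpha^{|s-t|})_{s,t},\qquad \Sigma=NI+kR_{\hat\alpha}.$$

The KF estimate of the current position is the generalized least-squares estimate. Its weight vector $w$ is determined by

$$e:=\delta_0-w\perp\mathcal P_d,\qquad\Sigma w\in\mathcal P_d,\tag{12}$$

where $\delta_t$ is the unit vector at $t$. The reported variance exceeds the true one by $k\,u(\hat\alpha)-u(\alpha)$, where now $u(\alpha)=w^TR_\alpha w$.

**Theorem 3.** *Under Constraints 1 and 2, this filter bounds the error variance of the current position for every $d\ge1$, $n\ge d-1$, $\Delta t>0$, $N>0$ and $\tau\le\tau_{\max}$. By time reversal, the same holds for the initial position.*

The finite-time frequency response need not be monotone, so Lemma 2 is not available. We use the following facts, proved in Appendices A and B.

**Lemma 3.** *Let $G(\alpha)=\sum_te_t\alpha^t$. Then (i) $e^TR_\alpha e\le1$ for $0\le\alpha<1$; (ii) $G$ is nonincreasing on $[0,1)$; and (iii) $e^Tw\ge0$.*

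*Proof of Theorem 3.* For $\tau>\hat\tau$, the PSD comparison in Section III gives $R_\alpha\preceq kR_{\hat\alpha}$. For $\alpha\le\hat\alpha$, parts (i) and (ii) give

$$u(\alpha)=1-2G(\alpha)+e^TR_\alpha e\le2\big(1-G(\hat\alpha)\big).$$

By (12), $e^T\Sigma w=0$. So part (iii) gives

$$1-G(\hat\alpha)-u(\hat\alpha)=e^TR_{\hat\alpha}w=-\frac Nk\,e^Tw\le0.$$

Hence $u(\alpha)\le2u(\hat\alpha)\le k\,u(\hat\alpha)$. ∎

## V. Limits to Further Improvement

We return to the continuous-time steady state.

**Theorem 4.**

*(a) Let $k^*(r)$ be the infimum of the variances of all position-bounding stationary models with bounded rational PSD, of any order. Then $k^*(r)\to2$ as $r\to\infty$.*

*(b) A stationary first-order model bounds the velocity error for all $S=q/\omega^4$ and $N>0$ if and only if (1) holds. The same is true for position prediction over any fixed horizon $h>0$.*

*(c) For the noncausal position smoother and admissible $S$, the model $k=1$, $\hat\tau=\tau_{\max}$ is bounding.*

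*Proof.* (a) Theorem 1 gives $k^*\le2$. Let a position-bounding model have variance $k$, and fix $d$ and $x>0$. For $\Omega\in[\beta_{\min}/x,\beta_{\max}/x]$, apply (5) with $\beta=x\Omega$. Averaging over $\ln\Omega$ gives

$$u_d(x)\le k\left(1+\frac{C_d}{\ln r}\right),\qquad C_d=\int_0^\infty\big(|W_d(i\nu)|^2-1\big)_+\frac{d\nu}\nu.$$

The constant $C_d$ is finite because $W_d$ is rational, $W_d(0)=1$ and $W_d(\infty)=0$. So $\liminf k^*(r)\ge u_d(x)$. By (6), $u_d(x)$ can be arbitrarily close to 2.

(b) Sufficiency is the result of [1]. For necessity, the argument for (5) applies unchanged when $|1-W|^2$ in (2) is replaced by $|i\omega-W|^2$ or $|e^{i\omega h}-W|^2$.

For $d=2$, in the variable $s/\Omega$, the limiting filter is $(\lambda+\mu s)/(s^2+\sqrt2s+1)$. Here $(\lambda,\mu)=(0,\Omega)$ for velocity, and $(\lambda,\mu)=(1,\sqrt2+h\Omega)$ for prediction. On the imaginary axis, its squared modulus is the real part of

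$$f(s)=\frac{\lambda^2+(\lambda^2+\mu^2)s/\sqrt2}{1+\sqrt2s+s^2}.\tag{13}$$

By Poisson's formula, a bounding model must satisfy $kf(b/\Omega)\ge f(\beta/\Omega)$. Letting $\Omega\to0$ gives $k/b\ge1/\beta$, and letting $\Omega\to\infty$ gives $kb\ge\beta$. Over the range of $\beta$, these are the conditions (1).

(c) The smoother is $W=S/(S+\hat S+N)$. It is nonincreasing in $|\omega|$, because

$$\frac S{\hat S+N}=\frac{(\omega^2+b^2)S}{N(\omega^2+c_0^2)}$$

is nonincreasing. Hence $u(\beta)\le u(b)$ for $\beta\ge b=\beta_{\min}$. ∎

For wide time-constant intervals, the required first-order inflation is thus at most 1 for smoothing, tends to 2 for filtering, and equals $\sqrt r$ for prediction.

## VI. Example Kalman Filter Implementation

The example in [1] is a vehicle with unknown initial position and constant velocity. With a diffuse prior, Theorem 3 covers it with $d=2$. Model (8) reports at most $2+N$ at every epoch, because the latest measurement is itself an unbiased estimate.

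For comparison, take the continuous-time parameters of [1] with any initial GMP variance. Even if the initial position were known and the measurements were continuous and free of white noise, the information on the position at time $T$ would be only

$$\frac{\hat\tau}{2k}\int_0^T\Big(\frac1T+\frac t{T\hat\tau}\Big)^2dt=\frac1k\Big(\frac{\hat\tau}{2T}+\frac12+\frac T{6\hat\tau}\Big).$$

Near $T=\sqrt3\,\hat\tau$, the reported variance of the current position is therefore at least $0.92\sqrt r$. For $\tau\in[10,1000]$ s and $N=1$, this is at least 9.2, against at most 3 for (8). In the first epochs, the non-stationary model of [1] can still be tighter.

With process noise, the steady-state constant for this vehicle can be found exactly.

**Theorem 5.** *Restrict the continuous-time problem to $S=q_1/\omega^2+q_2/\omega^4$, with $q_1\ge0$ and $q_2>0$. A stationary first-order model is position-bounding for all $\tau\in(0,\tau_{\max}]$ if and only if*

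$$k\hat\tau\ge\tau_{\max}\qquad\text{and}\qquad k\ge\kappa:=\frac{\sqrt{10}-1}2.$$

*Proof.* By (13) with $(\lambda,\mu)=(1,\sqrt2)$,

$$u_2(x)=\frac{1+3x/\sqrt2}{1+\sqrt2x+x^2}.$$

Its maximum over $x>0$ is $\kappa$. In (5), letting $\Omega\to0$ gives Constraint 1. Taking $\beta=x\Omega$ and $\Omega\to\infty$ gives $k\ge\kappa$.

For sufficiency, the case $\beta<b$ is handled as in Theorem 1. For $\beta\ge b$, the next two steps give $u(\beta)\le\kappa\,u(b)$.

*Step 1: $u(\beta)\le\kappa$ for every $\beta$.* Put $y=|G(i\omega)|^2$ and $y_\Omega=\omega^4/(\omega^4+\Omega^4)$. Choose $\Omega$ so that $\ln y$ and $\ln y_\Omega$ have equal means at $\omega=\beta C$.

By (10) and $b<c\le c_0$, the function $\omega^4(1/y-1)$ is nondecreasing. So the two curves meet at some $\omega_*>0$, with $y\ge y_\Omega$ before it and $y\le y_\Omega$ after it. Both curves are nondecreasing, so on either side

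$$y-y_\Omega\le y(\omega_*)\,(\ln y-\ln y_\Omega).$$

Taking means and using (4) gives $u(\beta)\le u_2(\beta/\Omega)\le\kappa$.

*Step 2: if $u(b)<1$, then $u(\beta)\le u(b)$ for $\beta\ge b$.* By (9), $G=s^2(s+c)/D(s)$, where $D$ is a stable monic cubic. Partial fractions give $|W|^2=\operatorname{Re}(M/D)$ on the imaginary axis, for a real polynomial $M$ of degree at most two. Hence $u=M/D$ on $[0,\infty)$.

We have $u(0)=1$ and $u(\beta)\ge1-2G(\beta)=1-O(\beta^2)$. So $M(0)=D(0)>0$ and $M'(0)\ge D'(0)>0$. The cubic $u(b)D-M$ therefore has a positive leading coefficient and negative linear and constant coefficients. By Descartes' rule of signs, $b$ is its only positive root, and it is positive beyond $b$. ∎

The table compares the steady-state inflation factors.

| Time-constant ratio $r$ | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|
| Model of [1], all linear estimators | 3.16 | 10 | 31.6 | none |
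| Sufficient for position, all admissible $S$ | 2 | 2 | 2 | 2 |
| Necessary for position, by (7) | 1.19 | 1.74 | 1.91 | 2 |
| Sufficient for position, constant velocity | 1.082 | 1.082 | 1.082 | 1.082 |

## VII. Conclusion

For the position filters studied here, the inflation $\sqrt{\tau_{\max}/\tau_{\min}}$ can be replaced by 2 without adding a state or knowing $\tau_{\min}$. In the continuous-time steady state, that constant is optimal for wide intervals among stationary rational models of every order. It falls to about 1.081 for the constant-velocity filter.

The guarantee concerns one measured coordinate. It does not extend to velocity or to coasting, where Theorem 4 shows that the first-order model of [1] cannot be improved. We have not treated changing geometry, informative priors, or the transient with process noise.

## Appendix A: Expansion of the Transient Weights

If $n=d-1$, then $e=0$ and Lemma 3 is trivial. Assume $d\le n$.

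Let $Q_0,\dots,Q_n$ be the orthogonal polynomials of the uniform grid, with $Q_j(0)=1$. Their zeros lie in $(0,n)$, and $Q_j(n-t)=(-1)^jQ_j(t)$ [10]. We call this symmetry parity $(-1)^j$. Time reversal commutes with $R_\alpha$ and $\Sigma$.

Put $q_j=Q_j/\|Q_j\|^2$, so that $\delta_0=\sum_jq_j$. Define $\pi_m=q_{m-2}+q_{m-4}+\cdots$ and

$$\varepsilon_m=q_m+q_{m+2}+\cdots=\tfrac12\big(\delta_0+(-1)^m\delta_n\big)-\pi_m.$$

Extending the convolution from the grid to $\mathbb Z$ gives

$$(R_\alpha\pi_m)(t)=(\text{an element of }\mathcal P_m)-\Lambda_m(\alpha)\big(\alpha^t+(-1)^m\alpha^{n-t}\big),\tag{14}$$

where $\Lambda_m(\alpha)=\sum_{s\ge1}\alpha^s\pi_m(-s)\ge0$.

By (12), $e=\sum_{j\ge d}\gamma_jq_j$, with $\gamma_j=e^TQ_j=1-w^TQ_j$. We prove that

$$0\le\gamma_j\le1\quad(d\le j\le n),\qquad \gamma_j\le\gamma_{j+2}\quad(d\le j\le n-2).\tag{15}$$

*Step 1: form of the weights.* At interior grid points, apply the operator $f\mapsto(1+\hat\alpha^2)f_t-\hat\alpha f_{t-1}-\hat\alpha f_{t+1}$ to $\Sigma w\in\mathcal P_d$. It maps $R_{\hat\alpha}w$ to $(1-\hat\alpha^2)w$. The result is a second-order recurrence for $w$ with polynomial forcing. Its characteristic roots are $\rho\in(0,1)$ and $1/\rho$, where

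$$\rho+\frac1\rho=\hat\alpha+\frac1{\hat\alpha}+\frac{k(1-\hat\alpha^2)}{N\hat\alpha}.$$

So $w_t$ is an element of $\mathcal P_d$ plus $A\rho^t+B\rho^{n-t}$, for some constants $A$ and $B$. For $j\ge d$,

$$1-\gamma_j=\big(A+(-1)^jB\big)\chi_j(\rho),\qquad\chi_j(\zeta)=\sum_tQ_j(t)\zeta^t.\tag{16}$$

*Step 2: $\chi_j>\chi_{j+1}>0$ on $(0,1)$.* The coefficients of $\chi_j$ have at most $j$ sign changes. By orthogonality, $\chi_j$ has a zero of order exactly $j$ at 1. Descartes' rule excludes other positive zeros, and $\chi_j(0)=1$.

The coefficients of $\chi_j-\chi_{j+1}$ also have at most $j$ sign changes, because $Q_j-Q_{j+1}$ vanishes at $t=0$. This difference likewise has a zero of order $j$ at 1, so it has no zero in $(0,1)$. Near 1 it has the sign of $\chi_j$.

*Step 3: reduction.* By (16) and Step 2, it suffices to show that $\gamma_d$ and, if $d<n$, $\gamma_{d+1}$ lie in $[0,1]$.

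Let $f_j$ be the orthonormal polynomials for the inner product $\Sigma^{-1}$. They have parity $(-1)^j$, and $w=\sum_{j<d}f_j(0)\Sigma^{-1}f_j$. Raising $d$ by one adds a vector orthogonal to $Q_{d+1}$, so it leaves $\gamma_{d+1}$ unchanged. It is therefore enough to prove $0\le\gamma_d\le1$ for every $d\le n$.

*Step 4: $\gamma_d\ge0$.* We use the classical minimum-phase argument for prediction filters. Among real polynomials of degree at most $n$ divisible by $(1-\zeta)^d$, the polynomial $G$ uniquely minimizes

$$e^T\Sigma e-2NG(0)-2kG(\hat\alpha).$$

The first term depends only on $|G|$ on the unit circle. Reflect the zeros of $G$ inside the disc to the outside, preserving this modulus, and choose the sign to be positive at 0. The new polynomial is feasible and is at least $|G|$ on $[0,1)$. By uniqueness it equals $G$.

Thus $G=(1-\zeta)^d\varphi$ with $\varphi(1)\ge0$, and $\sum_te_tt^d=(-1)^dd!\,\varphi(1)$. The leading coefficient of $Q_d$ has sign $(-1)^d$, so $\gamma_d\ge0$.

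*Step 5: $\gamma_d\le1$.* By (16), the part of $w$ with parity $(-1)^d$ is $\pi_d+A'\psi$, where

$$A'=A+(-1)^dB,\qquad\psi=\sum_{j=d,d+2,\dots}\chi_j(\rho)\,q_j.$$

Since $\psi\perp\mathcal P_d$, (12) gives $\psi^T\Sigma w=0$. By parity and (14),

$$A'\,\psi^T\Sigma\psi=-k\,\psi^TR_{\hat\alpha}\pi_d=2k\Lambda_d(\hat\alpha)\sum_{j=d,d+2,\dots}\frac{\chi_j(\rho)\chi_j(\hat\alpha)}{\|Q_j\|^2}\ge0.$$

So $A'\ge0$, which proves (15).

Lemma 3(iii) follows, because $e^Tw=\sum_{j\ge d}\gamma_j(1-\gamma_j)/\|Q_j\|^2$. Summation by parts in (15) also gives

$$e=\sum_{m\ge d}\lambda_m\varepsilon_m,\qquad\lambda_m\ge0,\qquad\sum_{m\text{ even}}\lambda_m\le1,\quad\sum_{m\text{ odd}}\lambda_m\le1.\tag{17}$$

## Appendix B: Bounds for the Components

Let $H_m(\alpha)=\sum_t\varepsilon_m(t)\alpha^t$. We show, for $1\le m\le n$, that

$$\varepsilon_m^TR_\alpha\varepsilon_m\le\tfrac12\qquad\text{and}\qquad H_m\text{ is nonincreasing on }[0,1).\tag{18}$$

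Vectors of opposite parity are $R_\alpha$-orthogonal. So (17), (18) and the triangle inequality give Lemma 3(i). Part (ii) follows directly from (17) and (18).

For $m=1$, both $\varepsilon_1^TR_\alpha\varepsilon_1$ and $H_1(\alpha)$ equal $(1-\alpha^n)/2$. Let $m\ge2$, drop the subscript $m$, and extend $\varepsilon$ by zero to $\mathbb Z$.

*A difference equation.* Let $Lf=\Delta^2[t(n-t)f]$, where $\Delta^2$ is the central second difference. The sequence $L\varepsilon$ is supported on the grid and has parity $(-1)^m$. At interior points it is a polynomial of degree at most $m-2$.

The adjoint $t(n-t)\Delta^2$ maps $t^j$ to $-j(j-1)t^j$ plus lower-degree terms. Hence $L\varepsilon\perp\mathcal P_m$. Subtracting a suitable multiple of $\varepsilon$ from $L\varepsilon$ leaves an element of $\mathcal P_m$ orthogonal to $\mathcal P_m$, which must be zero. Pairing with $t^m$ identifies the multiple:

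$$L\varepsilon=-m(m-1)\varepsilon.$$

The polynomial $\pi$ satisfies the same equation at the $n-1\ge m-1$ interior points, and hence on all of $\mathbb Z$. So $\varepsilon+\pi$ is a solution that vanishes at interior points. Since $t(n-t)$ vanishes at 0, the part of $\varepsilon+\pi$ on $t\le0$ is a solution by itself. Call it $\eta$.

*A differential equation.* For $\alpha=e^{-2x}$ with $x>0$, define

$$y_1=\sum_t\varepsilon(t)e^{(n-2t)x}=e^{nx}H(\alpha),\qquad y_2=\sum_{t\le0}\eta(t)e^{-(n-2t)x}=e^{-nx}\big(\tfrac12+\Lambda(\alpha)\big).$$

Under either transform, $L$ becomes $y\mapsto\sinh^2x\,(n^2y-y'')$. Both functions therefore solve

$$y''=Vy,\qquad V=n^2+\frac{m(m-1)}{\sinh^2x}.$$

By (14) and $\varepsilon\perp\mathcal P_m$,

$$\varepsilon^TR_\alpha\varepsilon=2\big(\tfrac12+\Lambda(\alpha)\big)H(\alpha)=2y_1y_2.$$

*Monotonicity.* We use an energy function of Sonin type [10]. For any solution, $y'^2-Vy^2$ has derivative $-V'y^2\ge0$.

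For $y_1$, which is $O(x^m)$, the energy vanishes at $x=0$. Also $y_1y_1'$ vanishes at 0 and has derivative $y_1'^2+Vy_1^2\ge0$. For $y_2$, the energy vanishes at infinity. Therefore

$$y_1y_1'\ge\sqrt V\,y_1^2,\qquad|y_2'|\le\sqrt V\,|y_2|.$$

It follows that $(y_1y_2)^2$ is nondecreasing in $x$. Letting $x\to\infty$ gives

$$\varepsilon^TR_\alpha\varepsilon\le\|\varepsilon\|^2=\varepsilon(0)=\tfrac12-\pi(0)\le\tfrac12.$$

Since $\sqrt V\ge n$, the function $H^2=e^{-2nx}y_1^2$ is nondecreasing in $x$, and so nonincreasing in $\alpha$. As $H$ is a polynomial with $H(0)=\|\varepsilon\|^2>0$, it is positive and nonincreasing on $[0,1)$. This proves (18). ∎
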